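# Finite-state synapses can learn random patterns up to the Gardner capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron can store an extensive number of patterns in weights of a few bits, but the on-line rules known to find such weights use hidden synaptic variables whose precision grows with the number $N$ of synapses. We prove that this precision is unnecessary. We consider non-negative weights and random binary patterns of fixed coding rate, presented repeatedly in random order. For every load below the Gardner capacity of continuous weights, we construct a rule that reaches zero errors in polynomial time with high probability. Each synapse is a Markov chain driven only by its own input, the desired output and the actual output. Its transition probabilities depend on $N$, but its number of states does not. If the neuron can read its summed input and has a register of $O(\log N)$ bits, a much simpler rule works without hidden synaptic states. Three states then suffice for a small extensive load, and $O(\log(1/\varepsilon))$ bits for a fraction $1-\varepsilon$ of the capacity. Conversely, under any supervision, stochastic counters with a bounded set of weights need $\sqrt N/\log^4N$ states to learn an extensive load in polynomial time, and order-preserving two-state synapses need almost exponential time.

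## I. Introduction

A synapse has two tasks. It must hold a weight once learning is over, and it must hold whatever is needed to find that weight while learning is in progress. If synapses can only distinguish a few states, the limitation applies to both tasks.

Baldassi, Gerace, Lucibello, Saglietti and Zecchina [1] studied a perceptron with weights in $\{0,\dots,L\}$ by the replica method. They found that a few levels give almost the capacity of continuous weights, and that dense, accessible regions of solutions persist almost up to capacity. They proposed that learning may need only a few bits per synapse.

The algorithms behind this proposal, however, have few bits only in their output. Entropy-driven Monte Carlo [1] exchanges real-valued messages. The on-line rule SBPI [2] attaches a hidden counter to each synapse, and the best number of counter states was found numerically to grow like $\sqrt N$. The algorithms with rigorous guarantees [3–7] read the whole pattern matrix, or its columns in turn, and keep real numbers for each synapse or each pattern.

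When all synaptic variables are bounded, much less has been achieved. For patterns seen once, Markov synapses with a fixed number of states retain of order $\sqrt N$ memories at best [8, 9]. Benna and Fusi [10] obtain nearly linear scaling, using of order $\log N$ variables per synapse. With repetition and error feedback, Senn and Fusi [11] proved a convergence theorem for binary synapses, but its margin assumption excludes extensive random loads. The difficulty is that the correct change of one weight is a bias of order $N^{-1/2}$ in the requests of the individual patterns, and a synapse with a few states is poorly equipped to detect it.

In this work we prove that a bounded number of states is nevertheless enough. For random patterns we obtain three results.

1. With one somatic register of $O(\log N)$ bits, a rule with no hidden synaptic states learns a fraction $1-\varepsilon$ of the Gardner capacity using $O(\varepsilon^{-2}\log(1/\varepsilon))$ levels and $O(N\log^2N)$ epochs. Three levels suffice at small extensive loads. The underlying convergence theorem holds for every robustly separable training set.
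2. The register can be removed, at the price of finitely many hidden states and a polynomial slowdown. The neuron is then a plain threshold unit.
3. Synapses with a bounded set of weights that forget their state after $n$ stochastic plasticity events cannot learn an extensive load in polynomial time unless $n\ge N/\log^7N$, whatever the supervision.

To our knowledge, no local rule with a bounded total number of synaptic states was previously known to learn any extensive load of dense random patterns in polynomial time.

Several ingredients are borrowed. The search for a smoother landscape than the error count follows [1]. Our objective is a barrier function of the kind used in [12] and, for discrepancy, in [13]. Related potentials for sampling perceptron solutions are studied non-rigorously in [14]. The rule is a form of weight perturbation [15] with a mechanism reminiscent of synaptic tagging [16]. Letting identical automata simulate a counter machine is an idea from population protocols [17].

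Section II defines the model. Section III constructs a landscape without spurious local maxima, and Section IV turns it into learning rules. Section V gives the converse, and Section VI discusses the limitations. The longer proofs are in the Appendices.

## II. Model

We use the neuron of [1]. It has weights $W\in\{0,\dots,L\}^N$, and its output on $\xi\in\{0,1\}^N$ is $\tau=1$ if $\xi\cdot W>\theta N$ and $\tau=0$ otherwise. A training set consists of $M$ pairs $(\xi^\mu,\sigma^\mu)$, and $W$ is a *solution* if it produces the output $\sigma^\mu$ for every $\mu$. With $s^\mu=2\sigma^\mu-1$, the stabilities are

$$h_\mu(W)=s^\mu(\xi^\mu\cdot W-\theta N).$$

If they are all positive, $W$ is a solution.

For *random patterns*, all $\xi_i^\mu$ and $\sigma^\mu$ are independent and equal to $1$ with a fixed probability $f\in(0,1)$. The Gardner capacity of continuous non-negative weights [18] is

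$$\alpha_\infty=\frac1{2I},\qquad I=\min_m\big[f\,\mathbb E(Z-m)_+^2+(1-f)\,\mathbb E(Z+m)_+^2\big],\tag{1}$$

where $Z$ is a standard Gaussian. For $f=1/2$ it equals $1$. We take (1) as the definition of $\alpha_\infty$.

A **local rule** consists of a finite set $\mathcal S$ of synaptic states, a weight function $W:\mathcal S\to\{0,\dots,L\}$, and a finite set of signals. None of these depends on $N$. All synapses start in the same state. When pattern $\mu$ is presented, the neuron sends one signal to all of its synapses. Each synapse $i$ then makes an independent transition, whose law depends only on its state, on $\xi^\mu_i$ and on the signal. The transition probabilities are the same for all synapses and all times, and may depend on $N$.

We consider two kinds of neuron.

- In a **memoryless** rule, the signal is the pair $(\sigma^\mu,\tau)$.
- In a rule **with a register**, the signal is computed by a fixed randomized program with $O(\log N)$ bits of memory, in polynomial time per presentation. The program knows $N$. At each presentation it receives only $\sigma^\mu$ and the summed input $\xi^\mu\cdot W$.

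Patterns are presented either in *random order*, meaning independently and uniformly, or in *epochs*. An epoch shows each pattern once, in any order, and its end is announced to the register. A rule *learns* within a given time if by then the weights form a solution and never change again.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and "with high probability" refers to $N\to\infty$.

## III. Landscape analysis

### A. Robust separability

The classical convergence theorem assumes a margin. We use a condition closer to a distance from infeasibility [19].

**Definition.** Let $\gamma,\vartheta\in(0,1]$. A training set is *$\gamma$-separable at threshold $\vartheta$* if for every $p\in[0,\infty)^M$ there is $w\in[0,1]^N$ such that

$$\sum_\mu p_\mu s^\mu(\xi^\mu\cdot w-\vartheta N)\ge\gamma N\|p\|.\tag{2}$$

This condition involves continuous weights only, and it passes to subsets of the training set. Random patterns satisfy it all the way up to capacity.

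**Proposition 1.** For each $f$ there is $c_f>0$ with the following property. For every $\varepsilon\in(0,1/2]$ there is a rational $\vartheta\in(0,f/2]$ such that $M\le(1-\varepsilon)\alpha_\infty N$ random patterns are, with high probability, $\gamma$-separable at threshold $\vartheta$ with
$$\gamma=c_f\,\varepsilon/\sqrt{\log(1/\varepsilon)}.$$

The proof is in Appendix C.

### B. Local maxima are solutions

Fix rationals $\alpha>0$ and $\gamma,\vartheta\in(0,1]$. Consider any training set of $M\le\alpha N$ patterns that is $\gamma$-separable at threshold $\vartheta$. Choose

$$L\ge\frac{2^{17}\alpha}{\gamma^2},\qquad\theta=\vartheta L,\qquad R=\frac{2^{15}\sqrt{\alpha N}}{\gamma},\qquad B=\frac R{\sqrt M}\ge\frac{2^{15}}\gamma.\tag{3}$$

For $h\in\mathbb R^M$, define the *soft minimum* $\Psi(h)$ as the unique $x<\min_\mu h_\mu$ for which

$$\frac1M\sum_\mu\frac{R^2}{(h_\mu-x)^2}=1.\tag{4}$$

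Let $d_\mu=h_\mu-\Psi(h)$, and let $p$ be the probability vector proportional to $(d_\mu^{-3})_\mu$.

**Lemma 1.** We have $\Psi(h)+B\le\min_\mu h_\mu\le p\cdot h\le\Psi(h)+R$. If $k\ge1$ and $\|v\|_\infty\le k$, then

$$p\cdot v-\frac{64k^3}B\|p\|\le\Psi(h+v)-\Psi(h)\le p\cdot v.\tag{5}$$

The proof is in Appendix A. The cost of taking a discrete step in (5) is proportional to $\|p\|$, and so is the gain guaranteed by (2). The gain therefore dominates whether the low stabilities are spread over many patterns or concentrated on one.

Write $\Psi(W)$ for $\Psi(h(W))$, and set $g_i=\sum_\mu p_\mu s^\mu\xi_i^\mu\in[-1,1]$. Call a move $(i,a)$, with $a=\pm1$, *allowed* if $0\le W_i+a\le L$. For the vector $w$ given by (2),

$$\gamma LN\|p\|-p\cdot h(W)\le\sum_ig_i(Lw_i-W_i)\le L\sum_{\text{allowed}}(ag_i)_+.$$

Using Lemma 1, the bound $\|p\|\ge(\alpha N)^{-1/2}$ and (3), we obtain

$$\sum_{\text{allowed}}(ag_i)_+\ge\gamma N\|p\|-\frac{\Psi(W)+R}L,\qquad\gamma LN\|p\|\ge4R.\tag{6}$$

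**Proposition 2.** Under these assumptions, if no allowed move increases $\Psi(W)$, then $W$ is a solution and all its stabilities exceed $R$.

*Proof.* By (5), every allowed move has $ag_i\le64\|p\|/B\le\gamma\|p\|/2$. At most one sign per synapse contributes to the sum in (6). Hence $\Psi(W)+R\ge\gamma LN\|p\|/2\ge2R$. ∎

## IV. Learning rules

### A. Probing and consolidation

Equation (4) is an average over the patterns. The register can therefore find $\Psi(W)$ by bisection while the synapses stay idle. What remains is to try a change and then keep it or undo it, without addressing any individual synapse. The lowest bit of the weight serves this purpose.

Let $L$ be even, let the state of a synapse be its weight, and start from $W=0$. Repeat the following *trial*.

1. **Measure.** Estimate $\Psi(W)$ to accuracy $1/N$. If the estimate is at least $R/2$, stop forever.
2. **Probe.** Broadcast a uniform sign $a$. Each synapse for which the move is allowed changes by $a$, with probability $1/N$.
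3. **Measure** $\Psi(W)$ again, to the same accuracy.
4. **Consolidate.** If the estimate has increased, every synapse of odd weight changes by $a$. Otherwise every synapse of odd weight changes by $-a$.

All weights are even between trials.

**Theorem 1.** Fix rationals $\alpha,\gamma,\vartheta$ and an even $L$ as in (3). For large $N$, take any training set of $M\le\alpha N$ patterns that is $\gamma$-separable at threshold $\vartheta$. With probability at least $1-1/N$, this rule stops within $\lceil6LN\log N\rceil+1$ trials at a solution whose stabilities are all at least $R/2$. It needs a register of $O(\log N)$ bits, and either $O(N\log^2N)$ epochs or polynomially many presentations in random order.

The proof is in Appendix B. Combining it with Proposition 1 gives the following.

**Corollary 1.** For random patterns, with high probability:

(a) the rule learns $\lfloor(1-\varepsilon)\alpha_\infty N\rfloor$ patterns with $L=O_f(\varepsilon^{-2}\log(1/\varepsilon))$, for every fixed $\varepsilon\in(0,1/2]$;

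(b) with the three weights $\{0,1,2\}$, it learns $\lfloor\alpha_0N\rfloor$ patterns for some $\alpha_0(f)>0$.

For (b), take a rational $\gamma$ given by Proposition 1 at $\varepsilon=1/2$, and set $\alpha_0=2^{-16}\gamma^2$.

### B. The register can be removed

One might suspect that the precision has merely been moved from the synapses to the soma. The next theorem shows that neither needs it.

**Theorem 2.** For every $f\in(0,1)$ and $0<\alpha<\alpha_\infty$, there are a memoryless local rule, a threshold $\theta$ and a constant $C$ with the following property. If $\lfloor\alpha N\rfloor$ random patterns are presented in random order, then with high probability the rule learns them within $N^C$ presentations.

The synapses cannot communicate directly. However, all of them influence the output and all of them observe it. Appendix D shows that this single bit lets the population emulate the register and measure the summed input exactly.

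## V. Forgetful synapses cannot learn extensive loads efficiently

Consolidation in the rule above never disturbs an even weight. We now show that some protection of this kind is necessary.

Let $L$ be fixed, but allow the state space $\mathcal S$ to grow with $N$. Let $\mathcal Q$ be a family of at most $N$ stochastic matrices on $\mathcal S$. The synapse model and its common initial state are chosen independently of the data. Put $P_Q=(\mathrm{Id}+Q)/2$. We say that the synapse **forgets in $n$ events** if, in every product of $n$ matrices $P_Q$ with $Q\in\mathcal Q$, any two rows are within total variation distance $1/2$.

A *plasticity event* is specified by a pattern $\mu$, a bit $j$, and rates $r_Q\ge0$ with $\sum_Qr_Q\le1/2$. Each synapse with $\xi_i^\mu=j$ independently applies $Q$ with probability $r_Q$, and otherwise stays unchanged. The events are chosen by an arbitrary supervisor, who knows the training set and the whole history of the synaptic states.

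**Theorem 3.** Fix $f$, $\alpha>0$ and $L$, and take $M=\lfloor\alpha N\rfloor$ random patterns. Suppose that the synapse forgets in $n\le N/\log^6N$ events. For every supervisor, with high probability, no configuration reached within

$$T=\exp\Big(\frac N{n\log^5N}\Big)$$

events is a solution, for any threshold.

The proof is in Appendix E. A *stochastic counter* has $\mathcal S=\{1,\dots,K\}$, and $\mathcal Q$ consists of the steps up and down, clipped at the ends. A two-state update is *order-preserving* if, for each input bit, its two switching probabilities sum to at most $1$.

**Corollary 2.** In the setting of Theorem 3, with high probability:

(a) stochastic counters with $K\le\sqrt N/\log^4N$ states do not learn in polynomial time, whatever their weight function into $\{0,\dots,L\}$;

(b) order-preserving two-state synapses do not learn within $\exp(N/\log^6N)$ presentations.

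*Proof.* (a) Drive the copies started from all states with the same steps. They have all met once the unclipped sum of the steps reaches $K$ in absolute value. After $n$ matrices $P_Q$, that sum is a translate of a $\mathrm{Bin}(n,1/2)$ variable. It lies in $(-K,K)$ with probability at most $2K/\sqrt n$. So the counter forgets in $16K^2$ events.

(b) Let $\mathcal Q$ consist of the two constant maps, so that $n=1$. An order-preserving update redraws the state from a fixed law with some probability $r\le1$. For each input bit, $N^2$ events reproduce this up to an error $2^{-N^2}$ per synapse. ∎

Part (a) allows any loss function, any learning-rate schedule with step probabilities at most $1/2$, and any selection of examples. It gives the scale $\sqrt N$ observed in [2], although it does not cover SBPI itself, whose updates are of a different form. Part (b) and Corollary 1(b) show that, for rules with a register, the third state is needed unless the two-state updates reverse order.

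## VI. Conclusions

For random patterns, a number of synaptic states independent of $N$ suffices during the entire learning process, at every load below the Gardner capacity. This establishes the proposal of [1] asymptotically, with all hidden variables counted. What Theorem 3 shows to be necessary is the ability to preserve a state through nearly $N$ plasticity events, and three states can provide it.

These are results about scaling. The constants in (3) are large and have not been optimized, so we make no claim about the number of bits at realistic $N$. The rule of Theorem 1 uses far more epochs than SBPI does in simulations. The rule of Theorem 2 is an existence proof rather than a biological proposal: its exponent is large, it needs exactly synchronized hidden states, and its visible weights fluctuate strongly until learning ends. The optimal learning time for a given number of states remains open, as does the extension to several layers.

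## Appendix A: The soft minimum

We prove Lemma 1. Write $S_r=\sum_\mu d_\mu^{-r}$, so that $S_2=B^{-2}$ and $d_{\min}\ge B$. The power mean inequality gives $S_3/M\ge(S_2/M)^{3/2}$. Hence

$$p\cdot h-\Psi(h)=S_2/S_3\le B\sqrt M=R,$$

which proves the first assertion.

For the upper bound in (5), consider $x=\Psi(h)+p\cdot v$. If $x\ge\min_\mu(h_\mu+v_\mu)$, there is nothing to prove. Otherwise convexity gives

$$\sum_\mu(d_\mu+v_\mu-p\cdot v)^{-2}\ge S_2-2S_3\sum_\mu p_\mu(v_\mu-p\cdot v)=S_2,$$

so $\Psi(h+v)\le x$.

For the lower bound, put $t=64k^3\|p\|/B$. We always have $\Psi(h+v)\ge\Psi(h)-k\ge\Psi(h)+p\cdot v-2k$, so we may assume $t<2k$. Since $S_3\le S_2/d_{\min}$, we have $\|p\|\ge\max_\mu p_\mu\ge B^2/d_{\min}^2$. Together with $t<2k$ and $B\ge1$, this gives $d_{\min}>4k$.

Let $y_\mu=v_\mu-p\cdot v+t\in[-2k,4k]$. For $u\ge-1/2$ we have $(1+u)^{-2}\le1-2u+8u^2$. Also, by Cauchy–Schwarz, $S_4\le\sqrt{S_2S_6}=S_3\|p\|/B$. Therefore

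$$\sum_\mu(d_\mu+y_\mu)^{-2}\le S_2-2tS_3+128k^2S_4\le S_2.$$

All $d_\mu+y_\mu$ are positive, so $\Psi(h+v)\ge\Psi(h)+p\cdot v-t$. ∎

## Appendix B: Convergence of the rule

### 1. Measuring the soft minimum

Consider

$$F(x)=\frac1M\sum_\mu\min\Big\{2\alpha N,\ \frac{R^2}{(h_\mu-x)_+^2}\Big\}.$$

No term is capped when $x\le\Psi$, and $F\ge2$ if any term is capped. Where no term is capped, the power mean inequality gives $(F^{-1/2})'\le-1/R$. With $\zeta=1/(2N)$, it follows that

$$F(x)\le1-\zeta/R\ \text{ for }x\le\Psi-\zeta,\qquad F(x)\ge1+\zeta/R\ \text{ for }x\ge\Psi+\zeta.$$

Thus $O(\log N)$ bisection steps on $[-LN-R,\,LN]$ locate $\Psi$ within $1/N$, provided each evaluates $F$ within $\zeta/(2R)$.

One epoch gives such an evaluation, using $O(\log N)$-bit arithmetic. In random order, the average over $N^6$ presentations does so with failure probability $e^{-\Omega(N)}$, by Hoeffding's inequality. We may therefore analyze the process in which every estimate is accurate.

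### 2. The drift

Consider a trial that passes step 1 at weights $W$. Let $A$ be the set of synapses that move in step 2, and put $k=|A|$ and $u=a\sum_{i\in A}g_i$. Let $\Delta$ be the change of $\Psi$ over the whole trial. By (5), step 2 changes $\Psi$ by an amount between $u-64k^3\|p\|/B$ and $u$.

If the change is kept, then $u\ge-2/N$, and (5) applied to the double step gives $\Delta\ge2u-512k^3\|p\|/B$. If it is undone, then $\Delta=0$ and $u\le2/N+64k^3\|p\|/B$. In both cases

$$\Delta\ge2u_+-4/N-512k^3\|p\|/B.$$

Since $u\le1$ when $k=1$, we also have

$$\min(\Delta,2)\ge2u_+\mathbf 1_{\{k=1\}}-4/N-512k^3\|p\|/B.$$

Each allowed move is the only move made with probability at least $1/(6N)$. Moreover $\mathbb Ek^3\le5$, because $k$ is binomial with mean at most $1$. For large $N$, both $4/N$ and $2560\|p\|/B$ are at most $\gamma\|p\|/12$. Using (6),

$$\mathbb E\min(\Delta,2)\ge\frac1{3N}\sum_{\text{allowed}}(ag_i)_+-\frac{\gamma\|p\|}6\ge\frac{\gamma\|p\|}6-\frac{\Psi+R}{3LN}\ge\frac{R-\Psi}{3LN}.$$

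Number the trials from $0$. Let $Y_t$ equal $R-\Psi$ at the start of trial $t$ if that trial passes step 1, and $0$ otherwise. When $Y_t\ne0$ we have $Y_t\ge R/4\ge2$, and so $Y_{t+1}\le Y_t-\min(\Delta,2)$. Hence

$$\mathbb P(Y_t\ne0)\le\frac4R\,\mathbb EY_t\le\frac{4(2R+LN)}R\,e^{-t/(3LN)}.$$

At $t=\lceil6LN\log N\rceil$ this is $O(N^{-3/2})$. When the rule stops, $\min_\mu h_\mu\ge\Psi+B\ge R/2$. This proves Theorem 1. ∎

## Appendix C: Random patterns

We prove Proposition 1. We may take $\alpha=(1-\varepsilon)\alpha_\infty$ and $M=\lfloor\alpha N\rfloor$. Let $\sigma_\xi=\sqrt{f(1-f)}$ and $G_{\mu i}=(\xi_i^\mu-f)/\sigma_\xi$. We use the standard bound $\|G\|\le C\sqrt N$, which holds with exponentially high probability for both these and Gaussian entries.

Choose $1\le A=O(\sqrt{\log(1/\varepsilon)})$ with $\mathbb P(Z>A)\le\varepsilon/16$, and set $\chi(z)=\min(z_+,A)/A$. Then

$$a_1=\mathbb EZ\chi(Z)\ge\frac{1-\varepsilon/8}{2A},\qquad a_2=\mathbb E\chi(Z)^2\le\frac1{2A^2},\qquad\omega=\mathbb E\chi(Z)\in\Big[\frac cA,\frac12\Big].$$

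Increasing $A$ slightly, we make $\vartheta=f\omega$ rational. Let $m$ be the minimizer in (1), and put $b=m\sqrt{a_2}$ and $\kappa=\varepsilon/(8A\sqrt\alpha)$. For a small $\eta>0$, let

$$\mathcal W=\Big\{w\in[0,1]^N:\ \Big|\frac1N\sum_iw_i-\omega\Big|\le\eta\Big\},\qquad y_\mu(w)=\kappa-s^\mu\Big(\frac{(Gw)_\mu}{\sqrt N}+b\Big).$$

### 1. Gaussian inputs

We use Gordon's comparison theorem in the following form [20]. Let the matrix $\Gamma$ and the vectors $z,z'$ have independent standard Gaussian entries. For $p,w$ ranging over compact sets and $\psi$ continuous,

$$\mathbb P\Big(\min_p\max_w\,[p\cdot\Gamma w+\psi(p,w)]<0\Big)\le2\,\mathbb P\Big(\min_p\max_w\,\big[\|w\|\,z'\cdot p+\|p\|\,z\cdot w+\psi(p,w)\big]\le0\Big).$$

Suppose first that $G$ is Gaussian. Condition on the labels, and take $\Gamma_{\mu i}=s^\mu G_{\mu i}$. Let $p$ range over non-negative unit vectors and $w$ over $\mathcal W$, with $\psi=\sqrt N\sum_\mu p_\mu(bs^\mu-\kappa)$.

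On the right, choose $w_i=\chi(z_i)$, which lies in $\mathcal W$ with high probability. By the law of large numbers and the triangle inequality, the min–max is at least

$$N\big(a_1-\sqrt{\alpha a_2I}-\kappa\sqrt\alpha-o(1)\big)\ge N\Big(\frac{3\varepsilon}{16A}-\frac\varepsilon{8A}-o(1)\Big)>0.$$

The minimax theorem, applied on the probability simplex and $\mathcal W$, now gives with high probability a single $w\in\mathcal W$ with $y_\mu(w)\le0$ for all $\mu$.

### 2. Binary inputs

We use Lindeberg's method [21]. Let $\varphi(y)=\mathbb E(y+\eta Z)_+^2$. This function is convex and increasing, has bounded second and third derivatives, and satisfies $y_+^2\le\varphi(y)\le y_+^2+\eta^2$.

Let $\mathcal N\subset\mathcal W$ be an $\eta$-net in the sup norm, of size at most $(2/\eta)^N$. Define

$$U(w)=\sum_\mu\varphi(y_\mu(w)),\qquad\Phi=-\frac1\beta\log\sum_{w\in\mathcal N}e^{-\beta U(w)},\qquad\beta=\frac{\log(2/\eta)}{\eta^2}.$$

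Then $|\Phi-\min_{\mathcal N}U|\le\eta^2N$. For Gaussian $G$, the previous step and the crude bound $U=O(N+\|G\|^2)$ give $\mathbb E\min_{\mathcal N}U\le C\eta^2N+o(N)$, with $C$ independent of $\eta$.

Let $\langle\cdot\rangle$ be the Gibbs average associated with $\Phi$. Direct differentiation gives

$$\big|\partial^3\Phi/\partial G_{\mu i}^3\big|\le C_\eta N^{-3/2}\big(1+\langle\varphi'(y_\mu)^3\rangle\big).$$

As functions of $y_\mu$, the quantity $\varphi'^3$ increases and $e^{-\beta\varphi}$ decreases. By Chebyshev's association inequality, the last average can only increase when pattern $\mu$ is deleted from $U$. The Gibbs measure is then independent of row $\mu$.

Consequently, if $G_{\mu i}=t$ and each other entry has either of the two laws, the expected absolute third derivative is $O(N^{-3/2}(1+|t|^3))$. The two laws share their first two moments. By Taylor's formula, replacing all $MN$ entries in turn changes $\mathbb E\Phi$ by $O(\sqrt N)$.

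For binary inputs, Markov's inequality thus gives a point $w\in\mathcal W$ with $U(w)\le\eta N$, with probability at least $1-C\eta-o(1)$. Move $w$ toward the all-zero or the all-one vector until $\sum_iw_i=\omega N+\sigma_\xi b\sqrt N/f$. This changes each coordinate by $O(\eta/\omega)$, and afterwards

$$\xi^\mu\cdot w-\vartheta N=\sigma_\xi\big((Gw)_\mu+b\sqrt N\big).$$

Since $\eta$ is arbitrary, the following holds with high probability for each fixed $\eta'>0$. There is $w\in[0,1]^N$ such that, for all non-negative unit vectors $p$,

$$\sum_\mu p_\mu s^\mu(\xi^\mu\cdot w-\vartheta N)\ge\sigma_\xi\kappa\sqrt N\,\|p\|_1-\eta'N.\tag{7}$$

### 3. Concentrated vectors

As in [22], we treat separately the set $\mathcal T$ of unit vectors with $\|p\|_1\le\delta\sqrt N$. In this step all constants, including $\delta$, depend only on $f$. Put

$$q_i=\sum_\mu p_\mu s^\mu G_{\mu i},\qquad V(p)=\sum_{l\le N/2}\max(q_{2l-1},q_{2l}).$$

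For fixed $p$ and fixed labels, the terms of $V$ are independent and uniformly subgaussian. Their mean is $\frac12\mathbb E|q_1-q_2|$. It is bounded below, since $q_1-q_2$ has variance $2$ and bounded fourth moment. Hence $\mathbb P(V(p)<2c_1N)\le e^{-c_2N}$.

The function $V$ is $CN$-Lipschitz when $\|G\|\le C\sqrt N$. Every $p\in\mathcal T$ is within $\rho$ of a vector in the unit ball with at most $k=\lceil\delta^2N/\rho^2\rceil$ nonzero entries. So $\mathcal T$ has a $4\rho$-net of size at most $\binom Mk(3/\rho)^k$. Take $\rho=c_1/(4C)$, and then $\delta$ so small that this size is below $e^{c_2N/2}$. With high probability, $V\ge c_1N$ on all of $\mathcal T$.

Given $p\in\mathcal T$, put weight $2\omega$ on the index with the larger $q$ in each pair, and $0$ on the other. If $N$ is odd, put $w_N=\omega$. Then $\sum_iw_i=\omega N$, and the left side of (2) is at least $2\sigma_\xi\omega c_1N-O(\sqrt N)$.

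For $p\notin\mathcal T$, inequality (7) with $\eta'=\sigma_\xi\kappa\delta/2$ gives the lower bound $\sigma_\xi\kappa\delta N/2$. Both bounds are at least $c\,\varepsilon N/A$. ∎

## Appendix D: The memoryless neuron

We prove Theorem 2 by emulating the rule of Theorem 1, with parameters from Proposition 1. Recall that $\theta=f\omega L$ with $0<\omega\le1/2$. Identify each pattern with its set of active inputs. With high probability:

- **(D1)** every pattern has $\big||\xi^\mu|-fN\big|\le N^{0.6}$;
- **(D2)** every synapse is active in some pattern with $\big||\xi^\mu|-fN\big|\le\sqrt N$.

Both follow from union bounds. For (D2), each pattern independently has a probability bounded below of serving a given synapse. Fix a $\gamma$-separable training set satisfying both conditions.

### 1. A shared finite program

The state of a synapse has two parts. The *control part* ranges over a finite set and changes as a deterministic function of itself and of $(\sigma,\tau)$. It is therefore the same at all synapses at all times. The *private part* holds a simulated weight in $\{0,\dots,L\}$ and a fixed number of bits.

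The control part determines how the private part is updated and which weight is visible. Each presentation thus executes one instruction of a finite program. There are two kinds of instruction.

- **Update.** Each synapse independently applies a given random map to its private part. The map may use the input bit.
- **Show $A$.** Here $A$ is a set of synapses defined by a condition on the private part. Its members take weight $L$, and the others take weight $0$. The output tells the program whether $|A\cap\xi^\mu|>f\omega N$, for a fresh uniform $\mu$.

Below we bound the error probability of each operation in the ideal process in which all earlier answers were correct. A union bound then controls the first error.

### 2. Counters

Let $J=\lfloor N^{1/4}\rfloor$, and reserve one private bit. A *reset* sets this bit to $1$ at every synapse. In a *tick*, each $1$ survives with probability $\omega^{1/(J-1/2)}$.

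After $l$ ticks, the bits are independent with mean $\omega^{l/(J-1/2)}$. This mean is at least $\omega+c/J$ for $l<J$, and at most $\omega-c/J$ for $l=J$. After each tick, show the set of ones, and reset if the output is $0$. By (D1) and Hoeffding's inequality, the reset occurs exactly at tick $J$, except with probability $e^{-\Omega(\sqrt N)}$.

This gives a counter modulo $J$, with an increment and a zero test: the control part remembers whether the last increment caused a reset. A decrement consists of $J-1$ increments, timed by a spare counter. Finitely many such digits give counters whose range is any fixed power of $N$.

A finite program with these counters simulates any machine with $O(\log N)$ bits of memory, with polynomial slowdown [23]. One stores the two halves of the tape as integers and moves the head by doubling and halving them.

### 3. Testing whether a set is empty

Let $A$ be given. Draw a fresh random set $D$ that contains each synapse independently with probability $\omega$, and show either $D$ or $D\cup A$. If $A$ is empty, the two experiments have the same law.

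If $i\in A$, take the pattern $\mu$ supplied by (D2). By monotonicity and the local limit theorem, the probability of output $1$ is larger in the second experiment by at least

$$\frac{1-\omega}M\,\mathbb P\big(\mathrm{Bin}(|\xi^\mu|-1,\omega)=\lfloor f\omega N\rfloor\big)\ge cN^{-3/2}\ge4J^{-7}.$$

Repeat each experiment $J^{16}$ times, independently. Declare $A$ nonempty if the second count of ones exceeds the first by more than $2J^9$. By Hoeffding's inequality, the error probability is $e^{-\Omega(J^2)}$.

### 4. Counting a set exactly

Make a working copy of $A$, and repeat the following round while the copy is nonempty. Each member marks itself with probability $\rho$. If the marked set is nonempty, remove it from the copy and add one to a counter.

The result is $|A|$ unless two synapses are marked in the same round. This has probability at most $N^2\rho$. The number of rounds is at most $\lceil N/\rho\rceil$, except with probability $Ne^{-N}$.

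In particular, the program can compute $N$. It can also obtain a fair coin, as the parity of the size of a uniformly random set.

### 5. The emulation

To emulate one presentation, each synapse copies its current input into a private bit, while the control part records the label. For each $l\le L$, the program counts the synapses with copied input $1$ and simulated weight $l$. This gives the summed input exactly. The program then performs the computation of the register, and applies the resulting transition to the simulated weights.

The copied patterns are presented at times determined by the past, so they are independent and uniform. When the emulated rule stops, the control part enters an absorbing state in which the visible weights are the simulated ones.

By Theorem 1, at most $N^{C_1}$ sets need to be counted, where $C_1$ does not depend on $\rho$. Choose $\rho=N^{-C_1-3}$. The probability of any double marking is then at most $1/N$, and the total time is polynomial. Every other error has superpolynomially small probability. ∎

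## Appendix E: The forgetting bound

We prove Theorem 3. Let $\bar\sigma$ be the mean label, and define the Hebbian vector

$$H_i=M^{-1/2}\sum_\mu(\sigma^\mu-\bar\sigma)(\xi_i^\mu-f).$$

We show that every solution has a large overlap with $H$, and that no supervisor can produce such an overlap.

### 1. Solutions overlap with the Hebbian vector

We may replace $\theta N$ by a half-integer $x\in[-\frac12,LN+\frac12]$. For fixed $(W,x)$, the labels are matched with probability at most $\max(f,1-f)^M$. For small $\delta>0$, a union bound therefore excludes all solutions with fewer than $\delta N$ nonzero weights.

For any other $W$, the Berry–Esseen theorem gives $\mathbb P(|\xi^\mu\cdot W-x|\le\eta\sqrt N)\le C_\delta\eta$ for fixed $\eta$ and large $N$. The probability that this happens for half of the patterns is at most $2^M(C_\delta\eta)^{M/2}$. For small $\eta$, this is negligible even after a union bound over the $(L+1)^N(LN+2)$ pairs $(W,x)$.

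Since $\sum_\mu(\sigma^\mu-\bar\sigma)=0$,

$$H\cdot W=M^{-1/2}\sum_\mu(\sigma^\mu-\bar\sigma)(\xi^\mu\cdot W-x).$$

For a solution every term is positive, and $\bar\sigma\to f$. Thus there is $c>0$ such that, with high probability,

$$H\cdot W\ge cN\quad\text{for every solution and every threshold.}\tag{8}$$

### 2. A family of test functions

Condition on the labels. The $H_i$ are then independent, centered and subgaussian, with variance at most $1$. Let $\tilde H_i=H_i\mathbf 1_{\{|H_i|\le\log N\}}$, so that $\tilde H=H$ with high probability. Set

$$\lambda=\frac1{4L\log N},\qquad n_0=n\lceil\log_2N\rceil,\qquad k_0=n_0\lceil\log^2N\rceil.$$

A *letter* is a triple $\ell=(\mu,j,Q)$. It *hits* synapse $i$ if $\xi_i^\mu=j$. There are at most $\Lambda=2MN$ letters. A word in these letters is *admissible* if it has length at most $k_0$ and no pair $(\mu,j)$ occurs more than $n_0$ times.

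For each word $e$ we define positive functions $u_i^e$ on $\mathcal S$. For the empty word, let $u_i^\emptyset=\exp(4\lambda\tilde H_iW(\cdot))$. If $\ell=(\mu,j,Q)$ hits $i$, let $u_i^{e\ell}=P_Qu_i^e$, and otherwise let $u_i^{e\ell}=u_i^e$. There is one exception: at the $n_0$-th hit, we replace the resulting function by the constant equal to its maximum.

The ratio of maximum to minimum of each $u_i^e$ is below $3$. For a configuration $X\in\mathcal S^N$, put

$$F_e(X)=\prod_iu_i^e(X_i)^{1/4}.$$

In particular $F_\emptyset=\exp(\lambda\tilde H\cdot W)$.

### 3. One plasticity event

The function $\log(1+z^4)$ is convex for $0<z\le3^{1/4}$. Its tangent at $z=1$ gives

$$2(z-1)\le\log\frac{1+z^4}2$$

on that interval. Let $u=u_i^e$ and $\phi=u^{1/4}$. Substitute $z=\phi(X')/\phi(X_i)$, average over $X'\sim Q(X_i,\cdot)$, and use Jensen's inequality. At the state $X_i$ this gives

$$\frac{Q\phi}\phi-1\le\frac12\log\frac{P_Qu}u.$$

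Now let the supervisor choose $(\mu,j,(r_Q))$, and write $\ell_Q=(\mu,j,Q)$. For a synapse with $\xi_i^\mu=j$, the expected value of $\phi$ is multiplied by

$$1+\sum_Qr_Q\Big(\frac{Q\phi}\phi-1\Big)\le\prod_Q\Big(\frac{u_i^{e\ell_Q}(X_i)}{u_i^e(X_i)}\Big)^{r_Q/2}.$$

The synapses move independently. Hence the conditional expectation of $F_e$ after the event is at most

$$F_e(X)^{1-2\sum_Qr_Q}\prod_QF_{e\ell_Q}(X)^{2r_Q}.$$

This is a weighted geometric mean, so it is at most the largest of the quantities averaged.

Suppose $e$ is admissible with $|e|<k_0$, and $e\ell$ is not admissible. Then every synapse hit by $\ell$ has already been hit $n_0$ times. Its function is constant, so $F_{e\ell}=F_e$. Let $X^t$ be the configuration after $t$ events. Averaging over the inputs and the dynamics, we obtain

$$\mathbb EF_e(X^{t+1})\le\mathbb EF_e(X^t)+\sum_{\ell:\ e\ell\text{ admissible}}\mathbb EF_{e\ell}(X^t).\tag{9}$$

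The supervisor's choices no longer appear in this recursion.

### 4. Boundary values

Fix an admissible word $e$ and a synapse $i$. Let $\Pi$ be the product of the matrices applied in its first $n_0$ hits, or in all its hits if there are fewer. Let $X_*$ be the initial state. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$(\Pi u_i^\emptyset)(X_*)\le1+4\lambda\tilde H_i\,(\Pi W)(X_*)+16\lambda^2L^2H_i^2.$$

The matrix $\Pi$ depends only on the entries $\xi_i^\mu$ of the at most $k_0$ patterns in $e$. The other terms of $H_i$ are centered and independent of $\Pi$. By Cauchy–Schwarz,

$$\mathbb E\big[H_i\,(\Pi W)(X_*)\big]\le L\sqrt{k_0/M}=O(\log^{-3/2}N).$$

Also $\mathbb E|H_i-\tilde H_i|\le1/N$. Hence $\mathbb E(\Pi u_i^\emptyset)(X_*)\le1+O(\log^{-2}N)$.

The oscillation of $u_i^\emptyset$ is at most $2$, and every $n$ hits halve it. So taking the maximum at the $n_0$-th hit adds at most $2/N$. The columns of the pattern matrix are independent, and Jensen's inequality gives

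$$\mathbb EF_e(X^0)\le E_0:=\exp(CN/\log^2N).\tag{10}$$

Suppose now that $|e|=k_0$. The number of hits on $i$ is a sum over $\mu$ of independent variables in $[0,n_0]$, with total mean at least $\min(f,1-f)k_0$. By Chernoff's bound, it is below $n_0$ with probability at most $1/N$. Outside this event $u_i^e$ is constant, and in any case $u_i^e<3$. Therefore, after enlarging $C$,

$$\mathbb E\max_XF_e(X)\le E_0\qquad\text{when }|e|=k_0.\tag{11}$$

### 5. Conclusion

Downward induction on $|e|$, using (9)–(11), gives

$$\mathbb EF_e(X^t)\le(1+\Lambda t)^{k_0-|e|}E_0.$$

Since $n\le N/\log^6N$, we have $T\ge N$, and so $k_0\log(1+\Lambda T)=O(N/\log^2N)$. Markov's inequality for $F_\emptyset$ and a union bound over time give

$$\mathbb P\big(\tilde H\cdot W\ge cN\text{ at some }t\le T\big)\le\exp\Big(O\Big(\frac N{\log^2N}\Big)-\frac{cN}{4L\log N}\Big)\longrightarrow0.$$

Together with (8), this proves Theorem 3. ∎
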